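# The Number of States Needed to Find the Better Action in a Random Environment with Memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many states a finite automaton needs in order to find the better of two actions when its environment is an unknown probabilistic automaton. The transition matrices of the environment are assumed to have contraction coefficient at most $1-1/\tau$. The limiting penalty ratios of the two actions lie on opposite sides of $1/2$, at distance at least $\Delta$ from it, where $\Delta\le 1/50$. The worse action may be used for a fraction at most $\epsilon\le 1/100$ of the time. If the environment may have three or more states, the least number of states is, up to absolute constants, $\Delta^{-1}\log(1/\epsilon)$ multiplied by $\tau$ for deterministic automata, by $1+\log\tau$ for automata with a fair coin, and by $1$ for arbitrary probabilistic automata. A variant of Tsetlin's linear strategy attains the deterministic order. The factor $\tau$ is caused by the third state: against two-state environments whose switching probabilities are at least $1/\tau$, a deterministic automaton with $O(\Delta^{-1}\log(\tau/\epsilon))$ states suffices.

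## 1. INTRODUCTION

Tsetlin [1] proved that, in a stationary random environment with a penalty probability below $1/2$, his linear strategy becomes optimal as its memory grows. Related rules were given by Robbins [2] and, with a fair coin, by Krylov [3]. Cover and Hellman [4] determined the best performance possible with a given number of states. For penalty probabilities $1/2\pm\Delta$, these works show that an error $\epsilon$ requires order $\Delta^{-1}\log(1/\epsilon)$ states, with or without randomization. The memory saved by randomization was studied further by Hellman and Cover [5] and by Berg, Ordentlich and Shayevitz [6], for independent observations.

Tsuji, Mizumoto, Toyoda and Tanaka [7] replaced the stationary environment by a probabilistic automaton, which remembers past actions. They gave sufficient conditions for the two-state linear strategy to be expedient against a two-state environment with short memory, and left larger numbers of states open. Tsuji [8] and Baba and Sawaragi [9] obtained $\epsilon$-optimality in certain nonstationary environments. Recently Kutay, Eryilmaz and Shroff [10] bounded the memory needed to control a partially observed process. We know of no result which determines how the memory of the learner must grow with the time for which its environment remembers.

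This paper answers that question up to absolute constants, under the assumptions given in the abstract (Theorem 6). Section 2 computes the behavior of the linear strategy of any depth in the environment of [7], and shows that more memory can be harmful. Section 3 constructs automata which work against environments with any number of states. Section 4 contains the main step, a matching lower bound for every finite automaton. It uses only three states of the environment, and it bounds the error in terms of the eigenvalues of the automaton's transition matrix under nonpenalty.

## 2. THE LINEAR STRATEGY AGAINST A PROBABILISTIC AUTOMATON

**Definition 1.** An *environment* $C$ consists of a finite set of states, an initial state, stochastic matrices $P(u_1)$ and $P(u_2)$, and an output function $g$ with values $1$ (penalty) and $0$ (nonpenalty).

**Definition 2.** A *finite automaton* $A$ consists of $N$ states, an initial state, an action $u(s)\in\{u_1,u_2\}$ for each state $s$, and stochastic matrices $T_0$ and $T_1$. It has *precision* $R\in\{1,2,\dots\}$ if all entries of $T_0$ and $T_1$ are multiples of $1/R$. Precision $\infty$ imposes no restriction.

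Thus $R=1$ means a deterministic automaton, and $R=2$ allows one fair coin toss per step. From the joint state $(s,t)$, the environment moves to $t'$ according to $P(u(s))$, and then the automaton moves according to $T_{g(t')}$. This is a finite Markov chain. The limit of the expected proportion of penalties is denoted by $M(A,C)$.

The contraction coefficient of a stochastic matrix is

$$\delta(P)=\tfrac12\max_{t,t'}\sum_v|P(t,v)-P(t',v)|.$$

For two states, its maximum over the two actions is the number $\delta$ of [7]. The coefficient is convex and submultiplicative, and $\operatorname{osc}(Pf)\le\delta(P)\operatorname{osc}(f)$, where $\operatorname{osc}f=\max f-\min f$.

If $\delta(P)<1$, the stationary distribution of $P$ is unique. Let $\alpha_0$ and $\beta_0$ be the stationary penalty probabilities of $P(u_1)$ and $P(u_2)$, and put $M^*=\min(\alpha_0,\beta_0)$. When $\alpha_0\neq\beta_0$, we call the action attaining $M^*$ *optimal* and the other one *wrong*. As in [7], the comparison is between the two constant actions. The limit of the expected proportion of wrong actions is denoted by $\operatorname{err}(A,C)$.

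**Definition 3.** The environment is $(\tau,\Delta)$-*separated* if

(1) $\delta(P(u_i))\le 1-1/\tau$ for $i=1,2$;

(2) one of $\alpha_0,\beta_0$ is at most $1/2-\Delta$ and the other is at least $1/2+\Delta$.

Unlike complete isolation in [7], this does not require the optimal action to be better at each instant. Logarithms are natural, and throughout

$$\tau\ge1,\qquad 0<\Delta\le 1/50,\qquad 0<\epsilon\le 1/100. \tag{2.1}$$

Consider first the environment of [7], in which $g(t_1)=0$, $g(t_2)=1$ and

$$P(u_1)=\begin{pmatrix}1-a&a\\ b&1-b\end{pmatrix},\qquad P(u_2)=\begin{pmatrix}1-c&c\\ d&1-d\end{pmatrix}. \tag{2.2}$$

Here $\alpha_0=a/(a+b)$ and $\beta_0=c/(c+d)$.

Tsetlin's linear strategy $L_k$ has depths $1,\dots,k$ for each action. A nonpenalty increases the depth unless it is $k$, and a penalty decreases it. A penalty at depth $1$ leads to depth $1$ of the other action. For any automaton, a *sojourn* is a maximal period during which one action is used. An automaton is *expedient* if its limiting penalty ratio is smaller than that of independent, equally likely actions.

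**THEOREM 1.** *Let $0<a,b,c,d<1$, and put*

$$D_1=1+\frac b{1-b}\sum_{j=0}^{k-2}\Big(\frac{1-a}{1-b}\Big)^j,\qquad D_2=1+\frac d{1-d}\sum_{j=0}^{k-2}\Big(\frac{1-c}{1-d}\Big)^j .$$

*Then*

$$M(L_k,C)=\frac{D_1+D_2}{D_1/\alpha_0+D_2/\beta_0}, \tag{2.3}$$

*and $L_k$ is expedient if and only if $(\alpha_0-\beta_0)(D_2/c-D_1/a)>0$.*

*Proof.* Every change of action occurs with the environment in $t_2$. In a sojourn with $u_1$ following such a change, let $n_j$ be the mean number of penalties received at depth $j$. Then $n_1=1$, and $n_{j+1}$ is also the mean number of moves from $j$ to $j+1$. Counting arrivals at each depth gives $n_2=b(1+n_2)$ if $k\ge2$, and

$$n_{j+1}=(1-a)n_j+b\,n_{j+1}\qquad(2\le j<k).$$

Hence $\sum n_j=D_1$. The intervals between penalties are independent with mean $1/\alpha_0$, so by Wald's identity the mean sojourn is $D_1/\alpha_0$. The same argument for $u_2$ gives (2.3).

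Thus $M(L_k,C)$ is the average of $\alpha_0,\beta_0$ with weights $D_1/\alpha_0$ and $D_2/\beta_0$. Random actions give $(a+c)/(a+b+c+d)$, which is their average with weights $a/\alpha_0$ and $c/\beta_0$. Comparing the weights proves the criterion. ∎

If $a+b=c+d$ and $a>c$, then $b<d$ and $D_2\ge D_1$. So the conditions $a+b=c+d$ and $\alpha_0\ne\beta_0$ alone give expediency at every depth, without the other hypotheses of Theorem 5 of [7]. In general, however, a deep linear strategy compares $(1-a)/(1-b)$ with $(1-c)/(1-d)$, and this comparison may favor the wrong action.

**EXAMPLE.** Let $a=0.02$, $b=0.18$, $c=0.4$ and $d=0.6$. Then $\alpha_0=0.1$ and $\beta_0=0.4$, and random actions give $0.35$. We have $M(L_1,C)=0.16$, but $M(L_k,C)\to0.4$ as $k\to\infty$.

## 3. AUTOMATA WHICH FIND THE OPTIMAL ACTION

**Definition 4.** The *restarted linear strategy* $L_k^*$ has levels $j=0,\dots,k-1$ for each action. A penalty sends $j$ to $j+1$, and a nonpenalty sends it to $\max(j-1,0)$. On reaching $k$, the automaton changes its action and returns to level $0$.

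This is $L_k$ with each action entered at its deepest state. Restarting in this way goes back to Robbins [2].

Let $\delta(P)\le1-1/\tau$. Put $\xi=2g-1$, let $\bar\xi$ be its stationary mean, and define $\psi=\sum_{i\ge1}(P^i\xi-\bar\xi)$. Then

$$P(\xi+\psi)=\psi+\bar\xi,\qquad |\psi|\le\operatorname{osc}\psi\le2(\tau-1). \tag{3.1}$$

**LEMMA 1.** *Let $k\ge18\tau/\Delta$. Consider a sojourn of $L_k^*$ which starts at level $0$ and is driven by $P$, with any initial state of the environment.*

(1) *If $\bar\xi\ge2\Delta$, its mean length is at most $k/\Delta$.*

(2) *If $\bar\xi\le-2\Delta$, its mean length is at least $(k/\Delta)\exp(\Delta k/(4\tau))$.*

*Proof.* (1) By (3.1), the function $j+\psi(t)$ has mean increment at least $2\Delta$. Its total increase is at most $k+2\tau\le2k$, so optional stopping gives the bound. This argument applies from every starting level.

(2) Put $\gamma=\Delta/(2\tau)$ and

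$$V(j,t)=e^{\gamma j}\big(1+\gamma\psi(t)\big)-\gamma\big(j+\psi(t)\big).$$

Since $e^{\gamma\xi}\le1+\gamma\xi+\gamma^2$ and $|e^{\gamma\xi}-1|\le2\gamma$, we have

$$e^{\gamma\xi}(1+\gamma\psi)\le1+\gamma(\xi+\psi)+4\gamma^2\tau .$$

Also $\gamma\bar\xi+4\gamma^2\tau\le0$. Hence, for $j\ge0$, the step $(j,t)\to(j+\xi(t'),t')$ increases $V$ on average by at most

$$e^{\gamma j}(\gamma\bar\xi+4\gamma^2\tau)-\gamma\bar\xi\le4\gamma^2\tau .$$

Replacing level $-1$ by level $0$ adds

$$V(0,t')-V(-1,t')=1-e^{-\gamma}-\gamma+\gamma\psi(t')(1-e^{-\gamma})\le2\gamma^2\tau .$$

The mean increment of $V$ is therefore at most $6\gamma^2\tau=3\gamma\Delta$.

Let $x=\gamma k\ge9$. Then $V(0,t)=1$, while

$$V(k,t)-1\ge(1-\Delta)(e^x-1)-x\ge e^x/2 .$$

By optional stopping, the mean length, if finite, is at least $e^x/(6\gamma\Delta)=(k/\Delta)\,e^x/(6x)$. Finally, $e^{x/2}\ge6x$ for $x\ge9$. ∎

**LEMMA 2.** *Suppose that an automaton always abandons the wrong action with probability one. Suppose also that, after any change of action, a wrong sojourn has mean length at most $B$ and an optimal sojourn has mean length at least $B/\epsilon$. Then $\operatorname{err}\le\epsilon$. If, in addition, condition (1) of Definition 3 holds and wrong sojourns have mean length at least $\tau$, then $M\le M^*+2\epsilon$.*

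*Proof.* It suffices to treat each closed class of the joint chain. A class without changes of action uses only the optimal action.

In any other class the two kinds of sojourn alternate. Let $\ell_o$ and $\ell_w$ be their stationary mean lengths. The error is $\ell_w/(\ell_o+\ell_w)\le\epsilon$. By (3.1) and optional stopping, an optimal sojourn contains on average at most $M^*\ell_o+\tau$ penalties. If $\ell_w\ge\tau$, the penalty ratio is therefore at most $(M^*\ell_o+2\ell_w)/(\ell_o+\ell_w)\le M^*+2\epsilon$. ∎

Define

$$w_1(\tau)=\tau,\qquad w_R(\tau)=1+\frac{\log\tau}{\log R}\quad(2\le R<\infty),\qquad w_\infty(\tau)=1 .$$

**THEOREM 2.** *For each $R$ there is an automaton of precision $R$, with at most $50\,w_R(\tau)\Delta^{-1}\log(1/\epsilon)$ states, for which $\operatorname{err}\le\epsilon$ and $M\le M^*+2\epsilon$ in every $(\tau,\Delta)$-separated environment.*

*Proof.* (i) For $R=1$, take $L_k^*$ with $k=\lceil4\tau\Delta^{-1}\log(1/\epsilon)\rceil$. It has $2k$ states, and every sojourn from level $0$ lasts at least $k\ge\tau$ steps. Apply Lemmas 1 and 2.

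(ii) For $2\le R<\infty$, replace each state of $L_k^*$ by a *clock* with states $0,\dots,l$, where $l=\lceil\log(2\tau)/\log R\rceil$. From clock state $i<l$ the automaton ignores the response. It moves to $i+1$ with probability $1/R$, and otherwise to $0$. At clock state $l$ it reads the response, makes one move of $L_k^*$, and resets the clock. For $R=\infty$, take $l=1$ and replace $1/R$ by $1/(2\tau)$.

The intervals $Z$ between readings are independent and identically distributed, and $\Pr(Z=z)\le1/(2\tau)$ for all $z$. Consequently $\mathbb EZ\ge\tau$ and $\mathbb E(1-1/\tau)^Z\le1/2$. From one reading to the next, the environment moves according to $\mathbb EP(u)^Z$. This matrix has the same stationary distribution as $P(u)$ and has coefficient at most $1/2$.

Lemma 1 therefore applies to the numbers of readings, with $2$ in place of $\tau$ and with $k=\lceil8\Delta^{-1}\log(1/\epsilon)\rceil$. By Wald's identity, passing to actual time multiplies both mean sojourns by $\mathbb EZ$. Now apply Lemma 2. The number of states is $2k(l+1)\le6k\,w_R(\tau)$. ∎

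At a small extra cost, the penalty ratios need not lie on opposite sides of $1/2$.

**THEOREM 3.** *Replace condition (2) of Definition 3 by $|\alpha_0-\beta_0|\ge2\Delta$. Then $\operatorname{err}\le\epsilon$ is attained in all such environments with $O(w\,\Delta^{-1}\log(1/\epsilon))$ states, where $w=\tau\log(1/\Delta)$ for $R=1$ and $w=w_R(\tau/\Delta)$ for $R\ge2$.*

*Proof.* For $R=1$, read one response in every $\lceil\tau\log(2/\Delta)\rceil$ steps. For $R\ge2$, use the clock above with $\tau/\Delta$ in place of $\tau$. Given the history up to the preceding reading, the penalty probability of a reading is then within $\Delta/2$ of its stationary value. So it is at least $p_1$ for the wrong action and at most $p_2$ for the optimal one, where $0<p_2\le p_1-\Delta$ and $p_1\le1$.

Use Robbins' rule: change the action after $k$ consecutive readings of a penalty. By comparison with independent trials, the ratio of the mean sojourns is at most

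$$\frac{\sum_{j=1}^kp_1^{-j}}{\sum_{j=1}^kp_2^{-j}}\le\frac{2\sum_{k/2<j\le k}p_1^{-j}}{\sum_{j=1}^kp_2^{-j}}\le2(1-\Delta)^{k/2}.$$

Take $k=\lceil2\Delta^{-1}\log(2/\epsilon)\rceil$ and apply Lemma 2. ∎

Against the two-state environment of [7], no clock is needed.

**THEOREM 4.** *There is a deterministic automaton with $O(\Delta^{-1}\log(\tau/\epsilon))$ states for which $\operatorname{err}\le\epsilon$ in every environment (2.2) that has $a,b,c,d\ge1/\tau$ and satisfies condition (2) of Definition 3.*

*Proof.* We use paired trials, in the manner of von Neumann [11]. In one trial, wait for a response $0$ and record the next response $X$. Then wait for a further response $1$ and record the next response $Y$. If $X=Y$, give this value to $L_k^*$, and otherwise discard the trial. This requires $12k$ states.

We describe the case of $u_1$; that of $u_2$ is the same. The trials independently give $1$ with probability $a(1-b)$ and $0$ with probability $b(1-a)$. The conditional mean duration of each is at most $2\tau+4\le6\tau$.

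If $u_1$ is wrong, the level rises on average by at least $a-b\ge2\Delta(a+b)\ge4\Delta/\tau$ per trial. The mean sojourn is then at most $2k\tau^2/\Delta$.

If $u_1$ is optimal, the retained values have penalty odds $a(1-b)/(b(1-a))\le a/b$. So Lemma 1(2) applies to them with $1$ in place of $\tau$. Take $k=\lceil4\Delta^{-1}\log(2\tau^2/\epsilon)\rceil$ and apply Lemma 2. ∎

## 4. THE NUMBER OF STATES NECESSARY FOR ANY FINITE AUTOMATON

The automaton of Theorem 4 infers the mean length of a run from the frequency of short runs. A third state of the environment can prolong the long runs while hardly affecting the short ones. We shall show that no automaton can detect this with few states.

Until Theorem 5, let $\tau\ge100$, and put

$$q=1-10/\tau,\qquad r=\sqrt q .$$

Take three states, with $g(t_2)=1$ and $g(t_1)=g(t_3)=0$, and with initial state $t_1$. For $1/8\le x\le3/8$ let

$$P_x=\begin{pmatrix}1-\dfrac{5/4+10x}{\tau}&\dfrac5{4\tau}&\dfrac{10x}\tau\\[2mm] \dfrac1\tau&1-\dfrac1\tau&0\\[2mm] \dfrac{10}\tau&0&q\end{pmatrix}. \tag{4.1}$$

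Every entry of the first column is at least $1/\tau$, so $\delta(P_x)\le1-1/\tau$. The stationary distribution is proportional to $(1,5/4,x)$, so the penalty ratio is $5/(9+4x)$. Moreover,

$$P_x(t_1,t_1)\ge1-5/\tau\ge r. \tag{4.2}$$

**Definition 5.** For $|y|\le6\Delta$, the environment $C_y$ has $P(u_1)=P_{1/4+y}$ and $P(u_2)=P_{1/4-y}$.

The environments $C_{6\Delta}$ and $C_{-6\Delta}$ have penalty ratios $5/(10\pm24\Delta)$. They are $(\tau,\Delta)$-separated, with optimal actions $u_1$ and $u_2$ respectively.

Fix an automaton $A$ with $N$ states and precision $R$. Write

$$T=T_0,\qquad G=(I-qT)^{-1},\qquad H=(1-q)G .$$

An eigenvalue $\lambda$ of $T$ gives the eigenvalue $z=(1-q)/(1-q\lambda)$ of $H$. Since $\operatorname{Re}(1/z)\ge1$,

$$|z|^2\le\operatorname{Re}z\le1. \tag{4.3}$$

**Definition 6.** The *number of slow modes* of $A$ is

$$m=\sum_{\lambda\ne1}\frac{1-q}{1-q\lambda},$$

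where the eigenvalues of $T$ are counted with multiplicity. Equivalently, $m$ is $\operatorname{tr}H$ minus the number of closed classes of $T$.

**LEMMA 3.** $\;0\le m\le12N/w_R(\tau)$.

*Proof.* By (4.3), $0\le m\le N$. This settles $R=\infty$.

If $R=1$, a transient state has $H(s,s)=1-q$. A closed class is a cycle, and a cycle of length $l$ contributes

$$\frac{l(1-q)}{1-q^l}-1=l(1-q)+\frac{lq^l}{1+q+\dots+q^{l-1}}-1\le l(1-q).$$

Hence $m\le10N/\tau$.

If $2\le R<\infty$, the matrix $R(I-T)$ has integer entries. The product of its nonzero eigenvalues is, up to sign, a nonzero coefficient of its characteristic polynomial. Thus $\prod_{\lambda\ne1}R|1-\lambda|\ge1$. Suppose that $j$ of these eigenvalues satisfy $|1-\lambda|\le\sqrt{1-q}$. Then $(2R)^N(1-q)^{j/2}\ge1$, so

$$j\le\frac{2N\log(2R)}{\log(\tau/10)}\le\frac{8N\log R}{\log\tau}.$$

For each of the others, $|1-q\lambda|\ge q|1-\lambda|$ gives $|z|\le\sqrt{1-q}/q\le3\log R/\log\tau$. Hence $m\le11N\log R/\log\tau$. Together with $m\le N$, this gives $m\,w_R(\tau)\le12N$. ∎

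**LEMMA 4.** *Let $(X_i)$ be an irreducible finite Markov chain with matrix $Q$ and stationary distribution $\mu$. Let $\mu\phi=0$ and $(I-Q)h=\phi$. Let $\rho$ be the first positive time at which the chain is at $v$. Then, for every possibly randomized stopping time $\sigma\ge1$,*

$$\mu(v)\,\mathbb E_v\big[\,|h(X_\sigma)-h(v)|\,;\ \sigma<\rho\,\big]\le\mu|\phi| .$$

*Proof.* For $v'\ne v$ we have $h(v')-h(v)=\mathbb E_{v'}\sum_{i<\rho}\phi(X_i)$. By the strong Markov property, the expectation in the statement is at most $\mathbb E_v\sum_{i<\rho}|\phi(X_i)|$. By the cycle formula for the stationary distribution, this equals $\mu|\phi|/\mu(v)$. ∎

Let $F_i$ be the set of joint states $(s,t_1)$ with $u(s)=u_i$. For a closed class $J$ of the joint chain of $A$ and $C_y$, let $\omega_J$ be the probability of reaching it. Let $f_J$ be the stationary probability of $F_1$ in that class, conditional on $F_1\cup F_2$. Balancing the flows into and out of $t_2$ and $t_3$, we find that the frequencies of $t_1,t_2,t_3$ in $J$ are proportional to

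$$(1,\ 5/4,\ x_J),\qquad x_J=\tfrac14+y(2f_J-1). \tag{4.4}$$

Put $f(y)=\sum_J\omega_Jf_J$.

**LEMMA 5.** *For $|y|,|y'|\le6\Delta$,*

$$f(y)\big(1-f(y')\big)\le e^{10m|y-y'|}\,f(y')\big(1-f(y)\big). \tag{4.5}$$

*Proof.* If $F_1$ or $F_2$ is unreachable, both sides vanish. Assume that both are reachable.

(i) *Reduction to an irreducible chain.* Modify the joint chain so that, from each state $(s,t_2)$, it returns to its initial state with probability $\zeta\in(0,1)$. The modified chain is irreducible on its reachable states, and these do not depend on $y$. Let $Q$ be its matrix and $\mu$ its stationary distribution.

In the original chain, let $V_{i,l}$ count the visits to $F_i$ between the $l$th and $(l+1)$th visits to $t_2$, with $l=0$ referring to the initial stretch. Then $\mu(F_i)$ is proportional to $\sum_{l\ge0}(1-\zeta)^l\,\mathbb EV_{i,l}$.

The variables $V_{i,l}$ have uniformly geometric tails. By (4.4), on reaching $J$ their averages converge to $\frac45f_J$ for $i=1$ and to $\frac45(1-f_J)$ for $i=2$. Passing to expectations and then to Abel means gives

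$$\mu(F_1)/\mu(F_1\cup F_2)\to f(y)\qquad(\zeta\to0).$$

It is therefore enough to prove, for every $\zeta$, that $\Lambda(y)=\log(\mu(F_1)/\mu(F_2))$ satisfies $|\Lambda'|\le10m$.

(ii) *The derivative.* Let

$$\phi=\frac{1_{F_1}}{\mu(F_1)}-\frac{1_{F_2}}{\mu(F_2)},\qquad (I-Q)h=\phi .$$

Then $\mu|\phi|=2$. Differentiating $\mu Q=\mu$ gives the usual perturbation formula [12],

$$\Lambda'=\mu'\phi=\mu Q'h .$$

Write $\mu_1(s)=\mu(s,t_1)$, $h_1(s)=h(s,t_1)$ and $h_3(s)=h(s,t_3)$. Only reachable states occur with nonzero weight below. The parameter $y$ merely exchanges the transitions $t_1\to t_1$ and $t_1\to t_3$, and both have output $0$. Hence

$$|\Lambda'|\le(1-q)\sum_s(\mu_1T)(s)\,|h_3(s)-h_1(s)| .$$

By stationarity and (4.2), $\mu_1T\le\mu_1/r$.

Since $\phi$ vanishes at $t_3$, we have $h_3=qTh_3+(1-q)Th_1$, that is, $h_3=HTh_1$. The matrix $HT$ is stochastic, and its off-diagonal entries are those of $H/q$. Therefore

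$$|\Lambda'|\le\frac1{qr}\sum_sB_s,\qquad B_s=(1-q)^2\mu_1(s)\sum_{s'\ne s}G(s,s')\,|h_1(s')-h_1(s)| . \tag{4.6}$$

(iii) *A bound for one state.* Fix $s$ with $\mu_1(s)>0$. Consider the paths $\eta=(s,s_1,\dots,s_l)$ with $l\ge1$ and all $s_i\ne s$. Let $T(\eta)$ be the product of the entries of $T$ along $\eta$. Splitting a path at its last visit to $s$ gives

$$G(s,s')=G(s,s)\sum_{\eta:\ s_l=s'}q^l\,T(\eta)\qquad(s'\ne s).$$

By (4.2), the joint chain started at $(s,t_1)$ follows $\eta$, with the environment remaining in $t_1$, with probability at least $r^lT(\eta)$.

Apply Lemma 4 at $v=(s,t_1)$, with an independent time $\sigma$ such that $\Pr(\sigma=l)=(1-r)r^{l-1}$. Since $r^2=q$, we obtain

$$\mu_1(s)(1-r)\sum_\eta q^l\,T(\eta)\,|h_1(s_l)-h_1(s)|\le2 .$$

As $1-q\le2(1-r)$, it follows that

$$B_s\le4H(s,s). \tag{4.7}$$

(iv) *A bound for one closed class.* Summing (4.7) would cost a constant for every closed class of $T$, so a second bound is needed.

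For $s'\ne s$, let $E(s,s')$ be the sum of $q^lT(\eta)$ over the paths of (iii) which first reach $s'$ at their last step. Apply Lemma 4 with $\sigma$ the hitting time of $(s',t_1)$. Since $r\ge q$,

$$\mu_1(s)\,E(s,s')\,|h_1(s')-h_1(s)|\le2 .$$

The discounted weight of the paths from $s$ to $s$ which avoid $s'$ is

$$G(s,s)-\frac{G(s,s')G(s',s)}{G(s',s')} .$$

Split a path from $s$ to $s'$ at its first visit to $s'$ and at the last visit to $s$ before that. This gives

$$G(s,s')=E(s,s')\big[G(s,s)G(s',s')-G(s,s')G(s',s)\big].$$

Let $K$ be a closed class of $T$, let $H_K$ be the corresponding block of $H$, and put $m_K=\operatorname{tr}H_K-1\ge0$. No path leaves $K$, and $\operatorname{tr}H_K^2\ge1-m_K$ by (4.3). Summing over $s,s'\in K$, we obtain

$$\sum_{s\in K}B_s\le2\big[(\operatorname{tr}H_K)^2-\operatorname{tr}H_K^2\big]\le2(m_K^2+3m_K).$$

If $m_K\le1$, this is at most $8m_K$. If $m_K>1$, then (4.7) gives $\sum_{s\in K}B_s\le4(1+m_K)\le8m_K$.

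Add these bounds over the closed classes, and use (4.7) for the transient states of $T$. The result is $\sum_sB_s\le8m$. Since $qr\ge0.9^{3/2}>0.8$, (4.6) gives $|\Lambda'|\le10m$. ∎

**THEOREM 5.** *Let $\tau\ge1$ and $0<\Delta\le1/50$. For every automaton $A$ with $N$ states and precision $R$, there is a $(\tau,\Delta)$-separated environment $C$ with at most three states such that*

$$\operatorname{err}(A,C)\ge\frac16\exp\Big(-\frac{900\,\Delta N}{w_R(\tau)}\Big),\qquad M(A,C)-M^*\ge\Delta\exp\Big(-\frac{900\,\Delta N}{w_R(\tau)}\Big).$$

*Proof.* (i) Let $\tau\ge100$, and put $\theta=\max\{1-f(6\Delta),\,f(-6\Delta)\}$. By Lemma 5, $(1-\theta)^2\le e^{120\Delta m}\theta^2$. Together with Lemma 3, this gives

$$\theta\ge\tfrac12e^{-60\Delta m}\ge\tfrac12\exp\big(-720\,\Delta N/w_R(\tau)\big).$$

Let $C$ be whichever of $C_{\pm6\Delta}$ attains $\theta$. Let $\theta_J$ be the share of the wrong action among the visits to $t_1$ in class $J$, so that $\sum_J\omega_J\theta_J=\theta$. By (4.4), the frequency of $t_1$ in each class exceeds $1/3$. Hence $\operatorname{err}\ge\theta/3$.

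Also $x_J=1/4+6\Delta-12\Delta\theta_J$, and the derivative of $5/(9+4x)$ is less than $-1/6$ on $[1/8,3/8]$. Hence $M-M^*\ge2\Delta\theta$.

(ii) Let $\tau<100$, so that $w_R(\tau)\le100$. Here the classical argument for stationary environments suffices (compare [4, 13]). Take the two environments with independent responses and penalty probabilities $(1/2+\Delta,\,1/2-\Delta)$ and $(1/2-\Delta,\,1/2+\Delta)$. They have two states and coefficient $0$.

In each of them the states of $A$ form a Markov chain. Corresponding transition probabilities differ by a factor at most $\kappa=(1+2\Delta)/(1-2\Delta)$. Add a return to the initial state with probability $\zeta$ at each step. By the Markov chain tree theorem [13], the stationary probability of a state is proportional to a sum of products of at most $N-1$ transition probabilities. So corresponding stationary probabilities differ by a factor at most $\kappa^{2N}\le e^{9\Delta N}$.

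Let $\zeta\to0$. The larger of the two errors, $\theta$, then satisfies $1-\theta\le e^{9\Delta N}\theta$, so $\theta\ge\frac12e^{-9\Delta N}$. In the environment attaining it, $M-M^*=2\Delta\theta$. ∎

**THEOREM 6.** *Assume (2.1), and let $n\ge3$. Let $N_R$ be the least number of states of an automaton of precision $R$ which has $\operatorname{err}\le\epsilon$ in every $(\tau,\Delta)$-separated environment with at most $n$ states. Then*

$$\frac1{1500}\,\frac{w_R(\tau)}\Delta\log\frac1\epsilon\ \le\ N_R\ \le\ 50\,\frac{w_R(\tau)}\Delta\log\frac1\epsilon .$$

*The same bounds hold if the number of states of the environment is unrestricted.*

*Proof.* The upper bound is Theorem 2. The lower bound follows from Theorem 5, because $\log(1/(6\epsilon))\ge0.6\log(1/\epsilon)$ for $\epsilon\le1/100$. ∎

## 5. CONCLUSION

For separated environments with three or more states, and in the range (2.1), the memory needed to find the optimal action has been determined up to absolute constants. A deterministic automaton pays a factor $\tau$ over the stationary case, and none improves on the restarted linear strategy by more than a constant factor. A fair coin reduces this cost to $1+\log\tau$, and arbitrary transition probabilities remove it.

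Two questions are not settled here. If only $|\alpha_0-\beta_0|\ge2\Delta$ is assumed, Theorems 3 and 5 leave a gap of at most a factor of order $\log(1/\Delta)$. Also, the environments (4.1) produce long runs of equal responses. We do not know the deterministic order when every conditional penalty probability is bounded away from $0$ and $1$.
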